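\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Rseq}{\mathcal{R}^{\mathsf{seq}}}
\newcommand{\Vseq}{\mathcal{V}^{\mathsf{seq}}}
\newcommand{\Nseq}{\mathcal{N}^{\mathsf{seq}}_\infty}
\newcommand{\dseq}{d^{\mathsf{seq}}}
\newcommand{\sfat}{\mathrm{sfat}}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bs}{\mathbf{s}}
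\newcommand{\bv}{\mathbf{v}}
\newcommand{\tOmega}{\tilde{\Omega}}

\title{Exponential Weights and Lower Bounds for\\ Offset Rademacher Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Jia, Polyanskiy and Rakhlin \cite{JPR} that the sequential offset Rademacher complexity of a bounded class is bounded below in terms of its gapped scale-sensitive dimension. The proof is an induction with two cases, and its one analytic step is Jensen's inequality. With a third case, the same induction applies to the ordinary sequential scale-sensitive dimension and loses no logarithmic factor. We also include short proofs of the non-sequential bound and of the consequence for online regression.
\end{abstract}

\section{Introduction}

Offset Rademacher averages \cite{RS,LRS} measure how hard it is to compete with a function class $\cF$ under square loss, and scale-sensitive dimensions \cite{KS,RST} measure how rich the class is. To bound the former from below by the latter, one must choose points $x_t$ and centers $\mu_t$ so that, for random signs $\eps_t$, the best score
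\begin{equation}\label{eq:score}
  L(f)=\sum_{t=1}^n \phi_{\eps_t}\big(f(x_t)-\mu_t\big),
  \qquad \phi_\eps(z)=C\eps z-z^2,
\end{equation}
over $f\in\cF$ is large on average. The obstacle is that a shattering function may lie far from the center and pay a large quadratic penalty. Rakhlin and Sridharan \cite{RS} avoided this by modifying the class. Jia, Polyanskiy and Rakhlin \cite{JPR} treated every bounded class by means of a \emph{gapped} dimension, whose non-sequential form is due to Anthony and Bartlett \cite{AB}. Their main theorem \cite[Theorem 2]{JPR} says that a sequential gapped dimension of order $\alpha^{-p}$ forces offset complexity $\tOmega(n^{p/(p+2)})$.

In this paper, we prove that theorem by a simpler method. The only earlier proof we know of, the one in \cite{JPR}, repeats each node of a shattered tree for a block of rounds. The length of a block is tuned to the gap at its node, and is therefore random. Majority votes in the blocks define an auxiliary path, the unused rounds are padded, and each block is estimated by a conditional application of the sharp Khintchine inequality. Our proof has no blocks, no votes and no estimate on sums of signs.

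The idea is as follows. Give the function $f$ at each leaf of the shattered tree the weight $e^{3L(f)}$, where $L(f)$ is its score so far, and follow the potential
\begin{equation}\label{eq:potential}
  \log\big(\text{average weight of the leaves below the current node}\big).
\end{equation}
It starts at $0$ and never exceeds $3\sup_f L(f)$. If one child of the current node holds two thirds of the weight, we move there. This halves the number of leaves, so the potential rises by at least $\log(4/3)$. Otherwise, the values at the current node have weighted variance at least of order $\alpha^2$, and one round centered at their weighted mean raises the potential by that order in expectation. Eventually we use up either the $d$ levels or the $n$ rounds, having gained a constant times $\min\{d,n\alpha^2\}$.

A large variance only helps in this argument, so nothing has to be tuned to the size of the gaps. For the same reason, the gapped hypothesis can be dropped at the price of one more case (Theorem~\ref{thm:sfat}).

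The ingredients are familiar from other settings. The potential \eqref{eq:potential} comes from exponential weights \cite{Vovk,LW}, and potentials are used to analyze adversaries for expert advice in \cite{KKW}. Our one-round estimate is the Gibbs variational inequality, tested on a linear tilt of the kind used in localization schemes \cite{CE}. In a related spirit, Zadik \cite{Zadik} bounds Gaussian suprema from below by Bayesian estimation errors. We have not seen these ingredients combined with a descent through a shattered tree.

\paragraph{Organization}
Section~\ref{sec:non} treats the non-sequential bound \cite[Theorem 1]{JPR}. The centers cannot adapt there, so we keep the design of \cite{JPR} and only shorten its analysis. Section~\ref{sec:seq} contains the main theorem, its application to online regression, and the extension to the ordinary dimension. Proofs are in the appendices. The whole proof of the main theorem is in Appendix~\ref{app:main} and depends on no other result.

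\paragraph{Notation}
Throughout, $\cF$ is a nonempty class of functions $\cX\to[-1,1]$, the constant in \eqref{eq:score} satisfies $C\ge2$, and $\eps,\eps_1,\eps_2,\ldots$ are independent uniform signs. We write $[n]=\{1,\ldots,n\}$. The relation $A=\tOmega(B)$ means that $A\ge cB/\log^r(en/\alpha)$ for all $n\ge1$ and $0<\alpha\le\alpha_0$, where $c,r>0$ and $\alpha_0\in(0,1]$ are constants. (All the dimensions below vanish for $\alpha>2$, so some cutoff is needed.) If $\alpha$ does not appear, the logarithm is $\log(en)$.

\section{Non-Sequential Lower Bounds}\label{sec:non}

\subsection{Gapped Dimension}

\begin{definition}[Gapped Scale-Sensitive Dimension \cite{AB,JPR}]
Functions $(f^\sigma)_{\sigma\in\{-1,1\}^d}$ shatter $z_1,\ldots,z_d\in\cX$ at scale $(\alpha,\beta)$ if there are numbers $s_i[-1],s_i[1]\in[-1,1]$ such that, for all $\sigma$ and $i\in[d]$,
\[
  |s_i[1]-s_i[-1]|\ge\alpha
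  \quad\text{and}\quad
  |f^\sigma(z_i)-s_i[\sigma_i]|\le\beta .
\]
We let $d(\cF,\alpha,\beta)$ be the supremum of all $d$ for which this can be done with functions in $\cF$.
\end{definition}

\subsection{Offset Rademacher Complexity}

Let $\cR_n(\cF)$ be the supremum of $\EE\sup_{f\in\cF}L(f)$ over deterministic $x_1,\ldots,x_n\in\cX$ and $\mu_1,\ldots,\mu_n\in[-1,1]$.

\begin{theorem}\label{thm:non}
Let $\alpha>0$ and $n\ge1$. If $d=d(\cF,\alpha,\alpha/(20nC))\ge2$, then
\[
  \cR_n(\cF)\ge\tfrac1{40}\min\{d-1,\ n\alpha^2\}.
\]
In particular, if $d(\cF,\alpha,\alpha/(20nC))=\tOmega(\alpha^{-p})$ with $p>0$, then $\cR_n(\cF)=\tOmega(n^{p/(p+2)})$. This also holds for $p=0$ if the dimension is at least $2$ for all $n$ and all $\alpha\le\alpha_0$.
\end{theorem}

The proof is in Appendix~\ref{app:non}. The statement in \cite{JPR} allows $p=0$ without the last condition, but some condition is needed. We show in the same appendix that the two constant functions $\pm1$, a class of dimension $1$, have exponentially small $\cR_n$. No such exception arises in the sequential case.

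\section{Sequential Lower Bounds}\label{sec:seq}

A tree $\bx$ of depth $n$ assigns a label $x_t(\beps)$ to each path $\beps\in\{-1,1\}^n$ and each $t\in[n]$, and this label depends only on $\eps_1,\ldots,\eps_{t-1}$. We use $\sigma$ for paths in a shattered tree and keep $\beps$ for the random signs.

\subsection{Gapped Dimension and Covering Numbers}

\begin{definition}[Sequential Gapped Scale-Sensitive Dimension \cite{JPR}]\label{def:gap}
Functions $(f^\sigma)_{\sigma\in\{-1,1\}^d}$ shatter an $\cX$-valued tree $\bz$ of depth $d$ at scale $(\alpha,\beta)$ if there is a tree $\bs$ of pairs $(s_i(\sigma)[-1],s_i(\sigma)[1])\in[-1,1]^2$ such that, for all $\sigma$ and $i\in[d]$,
\[
  |s_i(\sigma)[1]-s_i(\sigma)[-1]|\ge\alpha
  \quad\text{and}\quad
  |f^\sigma(z_i(\sigma))-s_i(\sigma)[\sigma_i]|\le\beta .
\]
We let $\dseq(\cF,\alpha,\beta)$ be the supremum of the depths of trees shattered by functions in $\cF$. Any single function shatters the tree of depth $0$.
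\end{definition}

\begin{definition}[Sequential Covering Number \cite{RST}]
For an $\cX$-valued tree $\bx$ of depth $m$, let $\Nseq(\cF,\bx,\alpha)$ be the least size of a set of real-valued trees with the following property: for each $f\in\cF$ and each path $\beps$, some $\bv$ in the set has $|f(x_t(\beps))-v_t(\beps)|\le\alpha$ for all $t\in[m]$.
\end{definition}

The next estimate is a version of \cite[Proposition 5]{JPR}. It is used only in the application to regression.

\begin{proposition}\label{prop:cover}
For $\alpha,\beta>0$ and any $\cX$-valued tree $\bx$ of depth $m\ge1$,
\[
  \log\Nseq(\cF,\bx,\alpha+\beta)\le\dseq(\cF,\alpha,\beta)\,\log\big(1+m\lceil1/\beta\rceil\big).
\]
\end{proposition}

We prove it in Appendix~\ref{app:reg} by listing the mistakes of Littlestone's algorithm \cite{Lit}, a device due to Ben-David, P\'al and Shalev-Shwartz \cite{BPS}.

\subsection{Offset Rademacher Complexity and Online Regression}

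From now on, the score \eqref{eq:score} is evaluated with $x_t=x_t(\beps)$ and $\mu_t=\mu_t(\beps)$, where $\bx$ and $\bmu$ are trees of depth $n$ with values in $\cX$ and $[-1,1]$. Set
\[
  \Rseq_n(\cF)=\sup_{\bx,\bmu}\ \EE\sup_{f\in\cF}L(f).
\]
The following lemma gives the gain in the potential \eqref{eq:potential} from one round.

\begin{lemma}\label{lem:step}
If a random variable $Z$ satisfies $\EE Z=0$ and $|Z|\le3/2$, then
\[
  \EE_\eps\log\EE_Z\,e^{3\phi_\eps(Z)}\ge\tfrac59\,\EE Z^2 .
\]
\end{lemma}

It leads to the main theorem, whose second assertion is \cite[Theorem 2]{JPR}.

\begin{theorem}\label{thm:main}
For all $C\ge2$, $n\ge1$ and $0<\alpha\le2$,
\[
  \Rseq_n(\cF)\ge\tfrac1{30}\min\big\{\dseq(\cF,\alpha,\alpha/20),\ n\alpha^2\big\}.
\]
In particular, if $\dseq(\cF,\alpha,\alpha/20)=\tOmega(\alpha^{-p})$ with $p\ge0$, then $\Rseq_n(\cF)=\tOmega(n^{p/(p+2)})$.
\end{theorem}

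Both statements are proved in Appendix~\ref{app:main}.

\paragraph{Application: Online Regression}
In round $t$, a forecaster sees $x_t\in\cX$, predicts $\hat y_t\in[-2,2]$, and then sees $y_t\in[-2,2]$. The minimax regret is
\[
  \Vseq_n(\cF)=\sup_{x_1}\inf_{\hat y_1}\sup_{y_1}\cdots\sup_{x_n}\inf_{\hat y_n}\sup_{y_n}
  \Big[\sum_{t=1}^n(\hat y_t-y_t)^2-\inf_{f\in\cF}\sum_{t=1}^n(f(x_t)-y_t)^2\Big].
\]
We recover \cite[Corollary 2]{JPR}, using its entropy hypothesis at only one scale for each $n$.

\begin{corollary}\label{cor:reg}
For $n\ge1$, $0<\alpha\le2$ and any $\cX$-valued tree $\bx$ of depth $m\ge1$,
\[
  \Vseq_n(\cF)\ge\frac1{30}\min\left\{\frac{\log\Nseq(\cF,\bx,21\alpha/20)}{\log(1+m\lceil20/\alpha\rceil)},\ n\alpha^2\right\}.
\]
In particular, let $p\ge0$ and $\alpha_n=\alpha_0n^{-1/(p+2)}$. If $\sup_{\bx}\log\Nseq(\cF,\bx,\alpha_n)=\tOmega(\alpha_n^{-p})$, where $\bx$ ranges over trees of depth $n$, then $\Vseq_n(\cF)=\tOmega(n^{p/(p+2)})$.
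\end{corollary}

The proof is in Appendix~\ref{app:reg}.

\subsection{Extension to Sequential Scale-Sensitive Dimension}

\begin{definition}[Sequential Scale-Sensitive Dimension \cite{RST}]\label{def:sfat}
Functions $(f^\sigma)_{\sigma\in\{-1,1\}^d}$ shatter a tree $\bz$ of depth $d$ at scale $\alpha$ if there is a real-valued tree $\bs$ with $\sigma_i\big(f^\sigma(z_i(\sigma))-s_i(\sigma)\big)\ge\alpha/2$ for all $\sigma$ and $i\in[d]$. We let $\sfat(\cF,\alpha)$ be the supremum of the depths of trees shattered in this sense by functions in $\cF$.
\end{definition}

The proof of Theorem~\ref{thm:main} uses the difference between Definitions~\ref{def:gap} and~\ref{def:sfat} only to improve the trivial bound $|Z|\le2$ to $|Z|\le3/2$. The same improvement can be had by discarding some of the leaves.

\begin{theorem}\label{thm:sfat}
For all $C\ge2$, $n\ge1$ and $0<\alpha\le2$,
\[
  \Rseq_n(\cF)\ge\tfrac1{250}\min\big\{\sfat(\cF,\alpha),\ n\alpha^2\big\}.
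\]
The same lower bound holds for $\Vseq_n(\cF)$.
\end{theorem}

The proof is in Appendix~\ref{app:sfat}. Passing from $\sfat$ to the gapped dimension costs a logarithmic factor \cite[Propositions 7 and 8]{JPR}, and Theorem~\ref{thm:sfat} avoids this loss. For example, the constant functions with values in $[-1,1]$ have $\dseq(\cF,\alpha,\alpha/20)=1$, while $\sfat(\cF,\alpha)$ has order $\log(1/\alpha)$. For this class Theorem~\ref{thm:main} gives a constant, and Theorem~\ref{thm:sfat} with $\alpha=n^{-1/3}$ gives order $\log n$.

\appendix

\section{Missing Proofs in Section~\ref{sec:non}}\label{app:non}

\begin{proof}[Proof of Theorem~\ref{thm:non}]
Let $z_1,\ldots,z_d$ be shattered at scale $(\alpha,\beta)$, where $\beta=\alpha/(20nC)$. If the dimension is infinite, take $d$ finite and arbitrarily large. Relabel the witnesses so that $s_i[\pm1]=c_i\pm r_i$ with $\alpha/2\le r_i\le1$.

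For $i=1,\ldots,d-1$ in turn, spend $\lfloor r_i^{-2}\rfloor$ rounds at $z_i$ with center $c_i$, stopping if the $n$ rounds run out. Spend any remaining rounds at $z_d$ with center $s_d[1]$. For $i<d$, let $k_i$ be the number of rounds in block $i$, let $S_i$ be the sum of their signs, and put $q_i=k_ir_i^2\le1$.

The function $\phi_\eps$ is $(C+4)$-Lipschitz on $[-2,2]$. Replacing every $f^\sigma(z_i)$ by $s_i[\sigma_i]$ therefore changes $L(f^\sigma)$ by at most $n(C+4)\beta\le3\alpha/20$. When $\sigma_d=1$, the new score is $\sum_{i<d}(C\sigma_ir_iS_i-q_i)$, which we maximize one coordinate at a time. Khintchine's inequality $\EE|S_i|\ge\sqrt{k_i/2}$ \cite{Sza} gives
\[
  \cR_n(\cF)\ge\sum_{i<d}\big(\sqrt{2q_i}-q_i\big)-\frac{3\alpha}{20}
  \ge\frac25\sum_{i<d}\sqrt{q_i}-\frac3{10}\sqrt{q_1}
  \ge\frac1{10}\sum_{i<d}q_i ,
\]
where we used $q_i\le\sqrt{q_i}$ and $\sqrt{q_1}\ge\alpha/2$. If all $d-1$ blocks are completed, each $q_i$ is at least $1/2$. Otherwise they use all $n$ rounds, and $\sum_{i<d}q_i\ge n\alpha^2/4$. This proves the first assertion.

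For the rate, take $\alpha=\alpha_0n^{-1/(p+2)}$. Then $n\le\alpha^{-p-2}$, so the hypothesis gives $d\ge c\alpha^{-p}/\log^r(e\alpha^{-p-3})$. If $p>0$, this is at least $2$ for every $n$ once $\alpha_0$ is small enough. If $p=0$, we have assumed $d\ge2$. Hence $d-1\ge d/2$, and both terms of the minimum are $\tOmega(n^{p/(p+2)})$.
\end{proof}

\paragraph{The case of dimension one.}
Let $\cF$ consist of the constants $\pm1$, and let $C=2$ and $n\ge64$. With $S=\sum_t\eps_t$ and $a=|\sum_t\mu_t|/n$,
\[
  \EE\max_{f\in\cF}L(f)=2\,\EE|S+na|-n-\sum_t\mu_t^2
  \le4\,\EE(S-na)_+-n(1-a)^2 .
\]
For $a\le1/2$ this is at most $2\sqrt n-n/4\le0$. For $a>1/2$ it is at most $2n\,\PP(S\ge n/2)$. Hoeffding's inequality now gives $\cR_n(\cF)\le2ne^{-n/8}$.

\section{Missing Proofs in Section~\ref{sec:seq}}

\subsection{Proofs of Lemma~\ref{lem:step} and Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
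Fix $\eps$ and put $u=\frac23\eps Z$. Then $1+u$ is nonnegative with mean one, so it is a probability density. Using $1\ge(1+u)e^{-u}$ and then Jensen's inequality for this density,
\[
  \log\EE_Z\,e^{3\phi_\eps(Z)}
  \ge\log\EE_Z\big[(1+u)\,e^{3\phi_\eps(Z)-u}\big]
  \ge\EE_Z\big[(1+u)(3C\eps Z-3Z^2-u)\big].
\]
Averaging over $\eps$ removes the odd terms and leaves $(2C-3-\frac49)\,\EE Z^2\ge\frac59\,\EE Z^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $(f^\sigma)$ shatter a tree of depth $d$ at scale $(\alpha,\alpha/20)$. For weights $w_\sigma\ge0$ with average $\overline w=2^{-d}\sum_\sigma w_\sigma>0$, define
\[
  U_n(w)=\sup_{\bx,\bmu}\ \EE\log\max_\sigma w_\sigma e^{3L(f^\sigma)},
\]
where $\bx$ and $\bmu$ have depth $n$. We show by induction on $d+n$ that, for all such functions and weights,
\begin{equation}\label{eq:claim}
  U_n(w)\ge\log\overline w+\tfrac1{10}\min\{d,n\alpha^2\}.
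\end{equation}
For $w\equiv1$ we have $U_n(w)\le3\Rseq_n(\cF)$, so \eqref{eq:claim} gives the first assertion. The second follows by taking $\alpha=\alpha_0n^{-1/(p+2)}$.

\medskip\noindent\textbf{Base:}
If $n=0$, then \eqref{eq:claim} says that a maximum is at least an average. If $d=0$, there is a single function $f$, and the centers $\mu_t=f(x_t)$ give $L(f)=0$.

\medskip\noindent\textbf{Induction:}
Let $d,n\ge1$. Split the leaves into two halves according to $\sigma_1$.

\smallskip\noindent\emph{Case 1: one half holds at least $2/3$ of the weight.}
Delete the other half, which cannot increase $U_n$. The remaining functions shatter a tree of depth $d-1$, and their average weight is at least $\frac43\overline w$. Since $\log\frac43>\frac1{10}$, the hypothesis for $(d-1,n)$ gives \eqref{eq:claim}.

\smallskip\noindent\emph{Case 2: each half holds at least $1/3$ of the weight.}
Let $z$ be the root of the shattered tree. Draw $\sigma$ with probability proportional to $w_\sigma$, and set
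\[
  V=f^\sigma(z),\qquad \mu=\EE V\in[-1,1],\qquad Z=V-\mu .
\]
Values of $V$ from the same half differ by at most $\alpha/10\le1/5$. Values from opposite halves differ by at least $0.9\alpha$ and at most $2$. Comparing $V$ with an independent copy $V'$, we get
\[
  |Z|\le\EE_{V'}|V-V'|\le\tfrac13\cdot\tfrac15+\tfrac23\cdot2<\tfrac32,
  \qquad
  \EE Z^2=\tfrac12\EE(V-V')^2\ge\tfrac13\cdot\tfrac23\,(0.9\alpha)^2=\tfrac9{50}\alpha^2 .
\]
Play $x_1=z$ and $\mu_1=\mu$. If the first sign is $\eps$, the weights become $w^\eps_\sigma=w_\sigma e^{3\phi_\eps(f^\sigma(z)-\mu)}$, with average $\overline w\,\EE_Ze^{3\phi_\eps(Z)}$. The later rounds may be chosen separately for each value of $\eps$. Hence the hypothesis for $(d,n-1)$ and Lemma~\ref{lem:step} give
\[
  U_n(w)\ge\EE_\eps U_{n-1}(w^\eps)
  \ge\log\overline w+\tfrac1{10}\alpha^2+\tfrac1{10}\min\{d,(n-1)\alpha^2\},
\]
which implies \eqref{eq:claim}.
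\end{proof}

\subsection{Proofs of Proposition~\ref{prop:cover} and Corollary~\ref{cor:reg}}\label{app:reg}

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
For $\cG\subseteq\cF$ write $D(\cG)=\dseq(\cG,\alpha,\beta)$, with $D(\emptyset)=-1$. We may assume that $d=D(\cF)$ is finite. Choose a set $T\subset[-1,1]$ of $\lceil1/\beta\rceil$ points that comes within $\beta$ of every point of $[-1,1]$. Let $\cG_{x,u}=\{f\in\cG:|f(x)-u|\le\beta\}$, and let $\hat u(\cG,x)$ be the smallest $u\in T$ maximizing $D(\cG_{x,u})$. For $u\in T$ with $\cG_{x,u}\ne\emptyset$,
\begin{equation}\label{eq:drop}
  |u-\hat u(\cG,x)|\ge\alpha\quad\Longrightarrow\quad D(\cG_{x,u})\le D(\cG)-1 .
\end{equation}
Indeed, $\cG_{x,u}$ and $\cG_{x,\hat u}$ each shatter a tree of depth $D(\cG_{x,u})$, and these can be joined under the root $x$ with witnesses $(u,\hat u)$.

Each map $\pi$ from a set of at most $d$ times in $[m]$ to $T$ defines a tree as follows. Along a path, start with $\cG=\cF$. At time $t$, if $\pi(t)$ is defined, output it and replace $\cG$ by $\cG_{x_t,\pi(t)}$. Otherwise output $\hat u(\cG,x_t)$. There are at most $(1+m|T|)^d$ such trees.

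Given $f\in\cF$ and a path, build $\pi$ as this procedure runs. Whenever $|f(x_t)-\hat u(\cG,x_t)|>\alpha+\beta$, let $\pi(t)$ be a point of $T$ within $\beta$ of $f(x_t)$. Then $f$ always stays in $\cG$, so by \eqref{eq:drop} this happens at most $d$ times. The tree defined by $\pi$ is within $\alpha+\beta$ of $f$ along the path.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:reg}]
As in \cite{RS}, fix any trees of contexts and centers of depth $n$, and let the adversary play $x_t(\beps)$ and $y_t=\mu_t(\beps)+\eps_t\in[-2,2]$. Every prediction has conditional expected loss at least $1$, and
\[
  1-(f(x_t)-y_t)^2=2\eps_t(f(x_t)-\mu_t)-(f(x_t)-\mu_t)^2 .
\]
Therefore
\begin{equation}\label{eq:regret}
  \Vseq_n(\cF)\ge\Rseq_n(\cF)\qquad\text{with }C=2 .
\end{equation}
Now apply Theorem~\ref{thm:main}, and Proposition~\ref{prop:cover} with $\beta=\alpha/20$. For the rate, take $m=n$ and $\alpha=20\alpha_n/21$.
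\end{proof}

\subsection{Proof of Theorem~\ref{thm:sfat}}\label{app:sfat}

\begin{proof}[Proof of Theorem~\ref{thm:sfat}]
Let $(f^\sigma)$ shatter a tree of depth $d$ at scale $\alpha$ in the sense of Definition~\ref{def:sfat}. Define $U_n$, $V$, $\mu$ and $Z$ as in Appendix~\ref{app:main}. Call $w$ \emph{narrow} if $d=0$ or if $V$ is supported on an interval of length $3/2$. We claim that
\begin{equation}\label{eq:claim2}
  U_n(w)\ge\log\overline w+\tfrac1{16}\min\{d,n\alpha^2\}-\mathbf 1\{w\text{ is not narrow}\}\log\tfrac32 .
\end{equation}
We again use induction on $d+n$, with the same base cases. Let $d,n\ge1$.

\smallskip\noindent\emph{Case 1: one half holds at least $4/5$ of the weight.}
Passing to that half multiplies the average weight by at least $8/5$. The hypothesis for $(d-1,n)$ suffices, because $\log\frac85-\log\frac32=\log\frac{16}{15}\ge\frac1{16}$.

\smallskip\noindent\emph{Case 2: each half holds at least $1/5$ of the weight, and $|Z|\le3/2$ almost surely.}
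Values from opposite halves differ by at least $\alpha$, so $\EE Z^2\ge\frac4{25}\alpha^2$. Play one round at the root with center $\mu$. By Lemma~\ref{lem:step}, $\log\overline w$ grows in expectation by at least $\frac4{45}\alpha^2\ge\frac1{16}\alpha^2$. The support of $w$ does not change, and so neither does the indicator in \eqref{eq:claim2}. The hypothesis for $(d,n-1)$ suffices.

\smallskip\noindent
Narrow weights have $|Z|\le3/2$, so these two cases prove \eqref{eq:claim2} at $(d,n)$ for all narrow $w$.

\smallskip\noindent\emph{Case 3: $|Z|>3/2$ with positive probability.}
Here $w$ is not narrow. By symmetry, suppose that $Z<-3/2$ with positive probability. Then $\mu>1/2$, and Markov's inequality for $1-V$ gives $\PP(V<-1/2)\le1/3$. Set the weights of the leaves with $V<-1/2$ to zero, which cannot increase $U_n$. The new weights are narrow and have average at least $\frac23\overline w$. Applying the narrow case to them proves \eqref{eq:claim2}.

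\medskip
Write $R=\Rseq_n(\cF)$ and $M=\min\{\sfat(\cF,\alpha),n\alpha^2\}$. Taking $w\equiv1$ in \eqref{eq:claim2} gives
\[
  M\le48R+16\log\tfrac32\le48R+6.5 .
\]
It remains to absorb the constant. If $M>0$, two functions in $\cF$ differ by at least $\alpha$ at some point, so $\dseq(\cF,\alpha,\alpha/20)\ge1$. Thus Theorem~\ref{thm:main} gives $R\ge\frac1{30}\min\{1,M\}$, and it gives the same when $M=0$. This settles the case $M\le1$. If $M>1$, then $6.5\le195R$, so $M\le243R$. The bound for $\Vseq_n(\cF)$ follows from \eqref{eq:regret}.
\end{proof}

\end{document}
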